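# Chains That Preserve the Distribution of a Kidney Exchange Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transplant chain chosen by random walk leaves behind a smaller random graph of the same kind, wherever the chain is interrupted. We ask how many patients any rule with this property can match. We consider one altruistic donor and chains through $h$ highly sensitized pairs with compatibility probability $p$, and we count the pairs outside the planned chain. As $p\to0$ with $h\ge(1/p)\log(1/p)$, the random walk leaves $(1+o(1))(1/p)\log(1/p)$ pairs in expectation. We prove that the optimum is asymptotically half of this number. If the distribution need only be preserved up to an error $\epsilon\le1/2$, we determine the order of the optimum for every $\epsilon$. It falls to $\Theta(1/p)$ already at $\epsilon=e^{-1/p}$. If the distribution must be preserved exactly even given all arcs that meet the chain, the random walk is optimal to within one patient at every pool size. The lower bounds are nonasymptotic. The matching constructions are existence results with large constants.

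**Keywords:** kidney exchange • random graph • long chains • residual graph • coupling

## 1. Introduction

A kidney exchange pools patients whose intended donors are incompatible with them. A nondirected donor (NDD) can start a chain of transplants through the pool, and such chains are especially valuable for highly sensitized patients (Ashlagi et al. 2012). A chain also determines which pool remains for later matching. Choosing it carefully will usually distort that pool and make it hard to analyze.

Ding et al. (2018) avoid this difficulty by growing chains as random walks. Their Lemma 1 shows that, whatever the probability that donors renege, the residual graph given its size is again a random graph with the original arc probabilities. They can therefore study a second phase of cycle packing on a fresh instance. Ashlagi et al. (2019) use a similar local search in a dynamic market, which reduces the state to the numbers of waiting agents. They assess the loss relative to longest chains by simulation.

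Greedy chains are known to be inefficient. In dynamic models with compatibility probability $p$, greedy extension gives waiting times of order $(1/p)\log(1/p)$ (Blum and Mansour 2020), whereas longest chains give order $1/p$ (Anderson et al. 2017). In a static pool of large average degree, a longest path covers almost every node (Krivelevich et al. 2013). These results do not say how much of the loss is *needed* to preserve the residual distribution. To our knowledge, this question has not been asked, and no preserving rule better than the random walk has been given.

We answer it for one NDD and $h$ highly sensitized pairs. Call a rule *traceless* if it preserves the residual distribution for every renege probability. The rule may inspect the whole graph. We measure it by the number of pairs outside its planned chain. At every pool size, a traceless rule does no better than a random walk that may cross arcs in either direction (Theorem 1). As $p\to0$ with $h\ge(1/p)\log(1/p)$, this bound is attained to first order: the optimum is $(1+o(1))\frac1{2p}\log\frac1p$, half of what the random walk leaves (Theorems 4 and 6).

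The answer is sensitive to what must be preserved. If the residual graph must be fresh even given the arcs that meet the chain, no rule gains more than one patient in expectation over the random walk (Theorem 2). If a total variation error $\epsilon\le1/2$ is allowed, then in the same asymptotic regime the optimum has order
$$\min\left\{\frac1p\log\frac1p,\ \frac1p+\sqrt{\frac{\log(1/\epsilon)}{p}}\right\}.$$
Thus an error that is exponentially small in $1/p$ removes the whole logarithmic factor.

Our main tool is a way of avoiding dead ends without making them more common in the residual graph. It trades selection probability between two graphs that differ in one arc. Distribution-preserving deletion and growth have been studied for data structures (Knuth 1977), random trees (Luczak and Winkler 2004), and Poisson processes (Angel et al. 2011). Here successive deletions must also form a path, which we arrange using the coupling theorem of Strassen (1965). One estimate uses the depth-first search method of Krivelevich and Sudakov (2013).

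Section 2 gives the model. Section 3 proves the lower bounds, and Section 4 constructs the rules. Section 5 combines the two, and Section 6 lists open questions.

## 2. Analytical Framework

### 2.1. Random Graph Model

We use the model of Ding et al. (2018) with one NDD and $h$ highly sensitized pairs, called $H$-nodes. Each possible arc into an $H$-node is present independently with probability $p\in(0,0.1]$. Put
$$q=1-p,\qquad \kappa=\log(1/p).$$

As in their first phase, chains use only $H$-nodes. Arcs that meet low-sensitization nodes are independent of the $H$-subgraph. Our constructions ignore those arcs, and in our lower bounds they can be regarded as part of a rule's randomization. We therefore omit those nodes.

Let $\mu_n$ be the law of the random digraph on $n$ nodes with arc probability $p$. Let $\pi$ be the law of a subset of a given node set that contains each node independently with probability $p$. A *property* is a family of digraphs closed under isomorphism. Paths are directed and simple, and a *sink* is a node with no outgoing arc. We write $G+vu$ and $G-vu$ for $G$ with the arc from $v$ to $u$ made present or absent.

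### 2.2. Traceless Rules

A *rule* observes the graph and selects, possibly at random, a path starting at the NDD. Let $Y$ be the number of $H$-nodes outside this planned chain. For $Y\le n\le h$, let $G_n$ be the $H$-subgraph left after its first $h-n$ transplants.

The random walk moves to a uniformly chosen unused out-neighbor until none exists. Its value of $Y$, denoted $Y^{\rm rw}_p$, satisfies
$$\Pr(Y_p^{\rm rw}\le k)=\prod_{n=k+1}^h(1-q^n)\tag{1}$$
(Ding et al. 2018, Theorem 1). Hence $\mathbb E[Y_p^{\rm rw}]=(1+o(1))\kappa/p$ as $p\to0$ with $h\ge\kappa/p$.

Interrupting a chain after at most $h-s$ transplants leaves $Y_s=\max\{Y,s\}$ nodes.

**Definition 1.** A rule is *$\epsilon$-traceless* if, for every $s\in\{0,\dots,h\}$ and every property $\mathcal P$,
$$\big|\Pr(G_{Y_s}\in\mathcal P)-\mathbb E[\mu_{Y_s}(\mathcal P)]\big|\le\epsilon.\tag{2}$$
It is *traceless* if this holds with $\epsilon=0$.

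Under reneging, each planned transplant independently fails with probability $r$, and the first failure ends the chain. Like the random walk, a rule does not depend on $r$. The next lemma identifies tracelessness with the conclusion of Lemma 1 of Ding et al. (2018).

**Lemma 1.** *The following are equivalent, with laws understood up to isomorphism.*

(a) *The rule is traceless.*

(b) *For each $n$, the graph $G_n$ has law $\mu_n$ conditional on $Y=n$, and also conditional on $Y<n$, whenever these events have positive probability.*

(c) *For each $r\in[0,1)$, the graph left by the executed chain has law $\mu_n$ given that its size is $n$.*

**Proof.** Apply (2) with $s=0$ and $s=n$ to properties of $n$-node graphs and subtract. This shows that (a) implies (b), and summing gives the converse. The executed chain leaves an $n$-node graph in $\mathcal P$ with probability
$$(1-r)^{h-n}\big[\Pr(Y=n,\,G_n\in\mathcal P)+r\Pr(Y<n,\,G_n\in\mathcal P)\big].$$
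So (b) implies (c), and (c) for any two values of $r$ implies (b). □

The random walk has a stronger property. Call a rule *strongly traceless* if, for every $s$, the labeled graph $G_{Y_s}$ has law $\mu_{Y_s}$ conditional on the interrupted chain and on the presence or absence of every arc that meets it. The random walk qualifies because it inspects only arcs leaving nodes already in the chain.

## 3. Analysis of Arbitrary Traceless Rules

Our first bound comes from the graph with no arcs. This graph is very rare, but a traceless rule must stop as often on a typical graph as it does on this one.

**Theorem 1.** *Every traceless rule satisfies*
$$\Pr(Y=n)\ge q^{2n}\Pr(Y\le n)\qquad(0\le n\le h).$$
*Consequently, $Y$ stochastically dominates $Y^{\rm rw}_{p'}$, where $p'=1-q^2$.*

**Proof.** For $n=h$, the NDD has no out-neighbor with probability $q^h\ge q^{2h}$.

Let $n<h$. If $Y\le n$ and $G_{n+1}$ has no arcs, then the node chosen from $G_{n+1}$ ends the chain. Thus $Y=n$, and $G_n$ has no arcs. By Lemma 1(b),
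$$\Pr(Y\le n)\,q^{(n+1)n}\le\Pr(Y=n)\,q^{n(n-1)}.$$
This is the first claim. It gives $\Pr(Y\le k)\le\prod_{n=k+1}^h(1-q^{2n})$, and the second claim follows from (1). □

Here $p'$ is the probability that two nodes are joined in at least one direction. Since $p'\approx2p$, the theorem leaves room for a factor of two. Strongly traceless rules cannot use that room.

**Theorem 2.** *For every strongly traceless rule, $Y+1$ stochastically dominates $Y_p^{\rm rw}$. In particular, $\mathbb E[Y]\ge\mathbb E[Y_p^{\rm rw}]-1$.*

**Proof.** Fix $1\le n\le h$. Condition on the first $h-n$ recipients and on $Y<n$. Subtracting the cases $s=0$ and $s=n$ of the definition shows that $G_n$ has law $\mu_n$. Let $\phi_v(G)$ be the probability that $v$ is chosen next when $G_n=G$, so that $\sum_v\phi_v(G)=1$.

The case $s=n-1$ shows that $\phi_v$ depends only on arcs that meet $v$. Let $x_{\{v,u\}}$ record the two possible arcs between $v$ and $u$. For distinct $v,u,u'$, only $\phi_v$ can depend on both $x_{\{v,u\}}$ and $x_{\{v,u'\}}$. Taking a mixed difference of $\sum_z\phi_z=1$ in these two variables shows that the same mixed difference of $\phi_v$ vanishes. Hence $\phi_v$ is additive:
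$$\phi_v(G)=a_v+\sum_{u\ne v}f_{vu}(x_{\{v,u\}}).$$
Normalize each $f_{vu}$ to have minimum zero. Then $a_v=\min\phi_v\ge0$.

The event that $v$ is a sink and has no arc from $u$ has probability $q^n$. Write $0$ for the state with neither arc, and $G^\circ$ for the graph with no arcs. The chosen node is a sink with probability at least
$$\sum_v\Big(a_vq^{n-1}+q^n\sum_{u\ne v}f_{vu}(0)\Big)\ge q^n\sum_v\phi_v(G^\circ)=q^n.$$
Thus $\Pr(Y=n-1)\ge q^n\Pr(Y\le n-1)$. Multiplying gives
$$\Pr(Y\le k)\le\prod_{n=k+2}^h(1-q^n)=\Pr(Y^{\rm rw}_p\le k+1).\qquad\square$$

When $\epsilon>0$, a rule may disregard very rare graphs. We then use larger families of graphs on which every chain must soon end.

**Theorem 3.** *For every $\epsilon$-traceless rule and all integers $1\le n\le h$ and $j,k\ge1$,*
$$\Pr\big(Y\le n-k(j+1)\big)\le(1-q^{2jn})^k+2\epsilon\,q^{-(1+1/j)n^2/2},\tag{3}$$
$$\Pr(Y\le n-k)\le\epsilon+n(np)^{k-1}.\tag{4}$$

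**Proof.** Let $\mathcal L$ consist of the digraphs whose nodes can be placed in $j$ layers so that every arc goes to a strictly lower layer. This property is closed under deleting nodes and adding isolated nodes, so
$$q^{2i}\mu_i(\mathcal L)\le\mu_{i+1}(\mathcal L)\le\mu_i(\mathcal L).$$
A fixed partition into layers of nearly equal sizes $n_1,\dots,n_j$ forbids $\binom n2+\sum_l\binom{n_l}2\le(1+1/j)n^2/2$ arcs. Hence $\mu_i(\mathcal L)\ge q^{(1+1/j)n^2/2}$ for all $i\le n$.

Put $a_i=\Pr(Y\le i)$. If $Y\le i$ and $G_i\in\mathcal L$, then $i-j\le Y\le i$ and $G_Y\in\mathcal L$. Applying (2) with $s=i$ and with $s=0$ gives, for $0\le i\le n$,
$$a_i\mu_i(\mathcal L)-\epsilon\le(a_i-a_{i-j-1})\,q^{-2jn}\mu_i(\mathcal L)+\epsilon.$$
If $\beta$ denotes the last term of (3), it follows that
$$a_{i-j-1}-\beta\le(1-q^{2jn})(a_i-\beta).$$
Iteration proves (3), which is trivial when $n<k(j+1)$.

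If $Y\le n-k$, then $G_n$ contains a path with $k$ nodes. The expected number of such paths under $\mu_n$ is at most $n(np)^{k-1}$. Now (2) with $s=n$ gives (4). □

## 4. Analysis of Reweighted Walks

The constructions have two steps. We first bias the choice of a single node while preserving the law of the rest. We then link successive choices along arcs.

Throughout this section, $M\ge20$ is an integer, pool sizes satisfy $n\ge M^3/p$, and $c=np$. We will use
$$16Mc\le e^{c/(16M)},\qquad c^M\le e^{c/M}\le q^{-n/M}.\tag{5}$$
With $x=c^{1/3}\ge M$, these follow from $q\le e^{-p}$ and from the inequalities $16x^4\le e^{x^2/16}$ and $3\log x\le x$, which hold for $x\ge20$.

### 4.1. Balanced Weights

An isomorphism-invariant function $w(G,v)\ge0$ on $n$-node digraphs is a *balanced weight* if
$$\sum_vw(G,v)=n\ \text{ for all }G,\qquad \mathbb E_{\mu_n}[w(G,v)\mid G-v]=1\ \text{ for all }v.\tag{6}$$
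If we choose $v$ with probability $w(G,v)/n$, then $v$ is uniform and, given $v$, the graph $G-v$ has law $\mu_{n-1}$.

Suppose that $v$ is a dead end in $G$. Move some probability mass from choosing $v$ to choosing another node $u$. In $G+vu$, move the same mass from $u$ to $v$. Deleting either node erases the difference between the two graphs, so the residual law does not change. But $v$ is now chosen in a graph where it has an extra outgoing arc. Lemma 2 makes many such trades at once.

Fix an integer $J\ge1$. The *height* $g_G(v)$ is the largest number of nodes on a path starting at $v$. Call $v$ *short* if $g_G(v)\le J$. An arc $vu$ is *critical* if $v$ is short in $G-vu$ but not in $G$. Let $d_G(u)$ be the number of critical arcs entering $u$. We need two facts.

- **(F1)** At most one critical arc leaves each node $v$, because such an arc begins every path with $J+1$ nodes from $v$.
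- **(F2)** If $vu$ and $v'u$ are distinct critical arcs, then $v'u$ remains critical in $G-vu$, because a path beginning with $v'u$ cannot use $vu$.

**Lemma 2.** *To each $n$-node digraph $G$ assign, invariantly under isomorphism, a set $W(G)$ of short nodes, targets $b(G,v)\in[0,1]$ for $v\in W(G)$, and a set $S(G)$ disjoint from $W(G)$. Suppose that*

(i) *$S(G)$ is empty or has at least $n/M$ nodes, and $d_G(u)<M$ for all $u\in S(G)$;*

(ii) *if $v\in W(G)$ and $u\in S(G)$, then $v$ is not short in $G+vu$, and $u\notin W(G+vu)$.*

*Then there is a balanced weight $w\le2M$ such that $w\ge1/2$ outside $W(G)$, and $w=b$ on $W(G)$ whenever $S(G)\ne\emptyset$.*

**Proof.** For $v\ne u$, define
$$\theta_{vu}(G)=\frac{1-b(G-vu,v)}{|S(G-vu)|}\quad\text{if }v\in W(G-vu)\text{ and }u\in S(G-vu),$$
and $\theta_{vu}(G)=0$ otherwise. Then $0\le\theta_{vu}\le M/n$, and $\theta_{vu}$ does not depend on the arc $vu$. Let $\xi_{vu}=1$ if that arc is absent, and $\xi_{vu}=-q/p$ if it is present. Set
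$$w(G,x)=1+\sum_{v\ne x}\theta_{vx}\xi_{vx}-\sum_{u\ne x}\theta_{xu}\xi_{xu}.\tag{7}$$
The two sums cancel when added over $x$. Each of their terms has mean zero given all arcs except one arc at $x$, and hence given $G-x$. This proves (6).

It remains to check the values. By (ii), a present arc $vu$ with $\theta_{vu}>0$ is critical, and neither of its ends belongs to $W(G)$.

Let $x\in W(G)$. Only absent arcs contribute to (7). None entering $x$ contributes, because $x\notin S(G)$. By (ii), all arcs from $x$ to $S(G)$ are absent. So $w(G,x)=b(G,x)$ if $S(G)\ne\emptyset$, and $w(G,x)=1$ otherwise.

Let $x\notin W(G)$. Absent arcs leaving $x$ contribute nothing, and absent arcs entering $x$ contribute between $0$ and $M$ in total. By (F1), present arcs leaving $x$ contribute between $0$ and $M/c$.

Each present arc entering $x$ subtracts at most $M/c$. If one such arc $vx$ contributes, then $d_{G-vx}(x)<M$ by (i). By (F2), at most $M-1$ others contribute. Therefore
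$$\tfrac12\le1-M^2/c\le w(G,x)\le1+M+M/c\le2M.\qquad\square$$

### 4.2. Linking the Choices

Fix an integer $m$ with $\lfloor M^3/p\rfloor\le m<h$. For each $m<n\le h$, fix a balanced weight $w\le 2M$ and a stopping probability $\delta_n\le1/2$.

A *reweighted walk* proceeds as follows. Let $F$ be the current pool, $n$ its size, and $N$ the set of nodes in $F$ to which the last chosen node (initially the NDD) has an arc. At $n=m$ the walk stops. Otherwise, using $(F,N)$ and fresh randomness, it makes a decision whose law given $F$ is
$$\text{stop with probability }\delta_n,\qquad\text{choose }u\text{ with probability }(1-\delta_n)\frac{w(F,u)}n.\tag{8}$$

Given the nodes chosen so far, $F$ has law $\mu_n$, and the law of $N$ given $F$ is
$$\nu_F=\pi\quad(n=h),\qquad \nu_F(N)=\pi(N)\,\mathbb E[w(F+v,v)\mid N]\quad(n<h).\tag{9}$$
Here $F+v$ has a new node $v$ with out-neighborhood $N$ and an independent in-neighborhood of law $\pi$.

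This follows by induction. Given that $u$ is chosen, (6) and (8) show that the pool has law $\mu_n(F)w(F,u)$. By (6) again, $F-u$ has law $\mu_{n-1}$, and the out-neighborhood of $u$ has the law in (9).

Since the stopping probability does not depend on $F$, the process satisfies Lemma 1(b), however the decision is coupled with $N$. It produces a chain if the chosen node always belongs to $N$. The next lemma, proved in Appendix A, gives conditions under which this can be arranged.

**Lemma 3.** *Fix $F$, and let $N$ have law $\nu$. Suppose there are a node set $T$ with $p|T|\ge1$ and a selection $\sigma(N)\in N$, defined for nonempty $N$, such that*

(a) *$\nu(N)\le2M\pi(N)$ for nonempty $N$, and $\nu(N)\ge\pi(N)/2$ if $N$ meets $T$;*

(b) *$\nu(\sigma(N)=u)\le w(F,u)/(2n)$ whenever $w(F,u)<1/2$;*

(c) *$\nu(\emptyset)\le\delta_n$.*

*Then $N$ can be coupled with a decision of law (8) so that any chosen node belongs to $N$.*

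### 4.3. An Exactly Traceless Rule

We can now approach the stopping probability $q^{2n}$ of Theorem 1.

**Theorem 4.** *Let $M\ge20$ be an integer, $\alpha=2-4/M$, and $h>m=\lfloor M^3/p\rfloor$. There is a traceless rule with $Y\ge m$, $\Pr(Y=h)=q^h$, and*
$$\Pr(Y=n\mid Y\le n)=q^{\alpha n}\qquad(m<n<h).$$
*It satisfies $\mathbb E[Y]\le\big(\max\{M^3,\kappa/\alpha\}+2\big)/p$.*

**Proof.** Take $J=1$. The short nodes are then the sinks, and $d_G(u)$ counts the nodes whose only out-neighbor is $u$. Let $y(G)$ be the number of nonsinks. Call a sink $v$ *heavy* if $d_G(v)\ge M$, and *light* otherwise. There are at most $n/M$ heavy sinks.

*The weights.* Let $W(G)$ consist of all heavy sinks and those light sinks $v$ with $y(G-v)\ge2n/M$. Put
$$b(G,v)=\begin{cases}q^{\,n-2n/M}&v\text{ heavy},\\ q^{\,y(G-v)-2n/M}&v\text{ light},\end{cases}\qquad S(G)=\{u\notin W(G):d_G(u)\le1\}.$$

At most $y(G)/2$ nodes have $d_G\ge2$. If $y(G)\ge2n/M$, then $S(G)$ contains at least $y(G)/2\ge n/M$ nonsinks. Otherwise, since $y(G-v)\le y(G)$, the set $W(G)$ contains only heavy sinks, and $|S(G)|\ge n/2$. This proves condition (i) of Lemma 2.

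For (ii), adding $vu$ makes $v$ a nonsink. It does not change $G-u$ or whether $u$ is a sink, and it leaves $d(u)\le2<M$. So $u\notin W(G+vu)$.

Let $w$ be the resulting weight. Every light sink satisfies
$$w(G,v)\le2M\,q^{\,y(G-v)-2n/M},\tag{10}$$
because the exponent is negative for light sinks outside $W(G)$.

*The links.* Set $\delta_h=q^h$ and $\delta_n=q^{\alpha n}$ for $n<h$. We verify the conditions of Lemma 3 for every $F$, with $\nu=\nu_F$ and $T$ the whole node set. Condition (a) follows from (9), since a nonsink has weight between $1/2$ and $2M$.

Let $\sigma$ prefer nonsinks to light sinks, and light sinks to heavy ones. If $w(F,u)<1/2$, then $u\in W(F)$. By (5), $2Mp\le q^{-n/M}/(2n)$. For heavy $u$, the event $\sigma(N)=u$ requires that $N$ contain $u$ and only heavy sinks. Thus
$$\nu_F(\sigma(N)=u)\le2Mp\,q^{\,n-n/M}\le\frac{b(F,u)}{2n}.$$
For light $u$, it requires that $N$ contain $u$ and no nonsink. Thus
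$$\nu_F(\sigma(N)=u)\le2Mp\,q^{\,y(F)}\le\frac{q^{\,y(F)-n/M}}{2n}\le\frac{b(F,u)}{2n}.$$
This proves (b).

Condition (c) is immediate for $n=h$. Let $n<h$ and $y=y(F)$. Given $N=\emptyset$, the new node $v$ is a sink, and $d_{F+v}(v)$ is binomial with parameters $n-y$ and $p$. So $v$ is light with probability at most
$$q^{n-y}\sum_{i<M}\frac{(c/q)^i}{i!}\le4c^{M-1}q^{n-y}.$$
Use the heavy target and (10) at size $n+1$. The dependence on $y$ cancels, and (5) gives
$$\nu_F(\emptyset)\le q^{\,2n-2(n+1)/M}\big(1+8Mc^{M-1}\big)\le c^Mq^{\,2n-2(n+1)/M}\le q^{\alpha n}.$$
Hence the reweighted walk can always follow arcs, and it is a traceless rule.

*The expectation.* For every integer $k\ge m$,
$$\mathbb E[Y]\le k+hq^h+\sum_{i\ge1}i\,q^{\alpha(k+i)}\le k+\frac1{ep}+\frac{q^{\alpha k}}{p^2}.$$
Take $k=\lceil\max\{M^3,\kappa/\alpha\}/p\rceil$, so that $q^{\alpha k}\le p$. □

The rule sometimes stops although the chain could continue. By the proof of Theorem 1, this is the cost of treating typical graphs and the graph with no arcs alike.

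### 4.4. An Approximately Traceless Rule

If a few graphs may be treated differently, deeper dead ends can be avoided. Take $J=\lceil\log_2(1/p)\rceil$. Call a node *tall* if its height is at least $2J$. Call an $n$-node graph *good* if it has at least $3n/M$ tall nodes, and *bad* otherwise. Appendix B proves the following estimate.

**Lemma 4.** *For $n\ge M^3/p$, we have $\mu_n(\text{bad})\le\exp(-(1-9/M)pn^2/2)$.*

**Theorem 5.** *For all integers $M\ge20$, $m\ge M^3/p$, and $h\ge1$, there is an $\epsilon$-traceless rule with*
$$\epsilon=\exp\big(-(1-9/M)pm^2/2\big),\qquad \mathbb E[Y]\le m+1/p.$$

**Proof.** If $h\le m$, make no transplant. Assume $h>m$.

*The weights.* Let $W(G)$ be the set of all short nodes, with targets $b(G,v)=2^{g_G(v)-J-1}$. If $G$ has at least $2n/M$ tall nodes, let $S(G)$ be the set of tall nodes with $d_G<M$. Otherwise let $S(G)=\emptyset$. By (F1), at most $n/M$ nodes have $d_G\ge M$, so condition (i) of Lemma 2 holds.

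For (ii), let $v$ be short and $u$ tall. The first $J$ nodes of a $2J$-node path from $u$ avoid $v$, since otherwise $v$ would not be short. Adding $vu$ therefore gives $v$ height at least $J+1$, and $u$ remains tall. Let $w$ be the resulting weight.

*The links.* Set $\delta_h=e^{-3hp/M}$ and $\delta_n=pq^n$ for $n<h$. Let $F$ be good, let $T$ be its set of tall nodes, and let $\sigma$ select a node of greatest height in $F$. Then $p|T|\ge3c/M\ge1$.

First suppose $n<h$. The sets $S(F)$ and $S(F+v)$ are nonempty for every extension $F+v$, because $3n\ge2(n+1)$. So short nodes in all these graphs have their target weights. If $N$ meets $T$, then $v$ is not short, which gives condition (a) of Lemma 3.

If $w(F,u)<1/2$, then $g_F(u)\le J-1$. On the event $\sigma(N)=u$, the set $N$ contains $u$ and misses $T$, and $v$ has height $g_F(u)+1$. Its weight is therefore $2w(F,u)$. By (5),
$$\nu_F(\sigma(N)=u)\le2w(F,u)\,p\,e^{-3c/M}\le\frac{w(F,u)}{2n},$$
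which is (b). Finally, $\nu_F(\emptyset)=2^{-J}q^n\le\delta_n$, which is (c).

For $n=h$, replace $N$ by the empty set whenever it misses $T$, and apply Lemma 3 to the modified set. Condition (a) is immediate. Condition (b) holds because $\sigma$ now selects only tall nodes, and (c) holds because $q^{|T|}\le\delta_h$.

*The error.* Run the reweighted walk with these couplings on good graphs. On bad graphs, draw the decision (8) independently of $N$. This auxiliary process satisfies (2) with zero error, although it may fail to follow arcs. Our rule copies it, except that the rule stops on first reaching a bad graph with more than $m$ nodes.

Let $B$ be the event that the auxiliary process reaches such a graph. Lemma 4 and $(m+i)^2\ge m^2+2mi$ give
$$\Pr(B)\le\sum_{i\ge1}i\,\mu_{m+i}(\text{bad})\le\epsilon\sum_{i\ge1}i\,e^{-pmi/2}\le\epsilon/2.\tag{11}$$
The variable $\mathbf 1\{G_{Y_s}\in\mathcal P\}-\mu_{Y_s}(\mathcal P)$ lies in $[-1,1]$ and agrees for the two processes outside $B$. So the rule is $\epsilon$-traceless. By (5) and (11),
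$$\mathbb E[Y]\le m+h\delta_h+\sum_{i\ge1}i\,pq^{m+i}+\frac\epsilon2\le m+\frac1{4p}+\frac1{4p}+\frac12\le m+\frac1p.\qquad\square$$

## 5. Exact vs. Approximate Preservation

Let $Y^*(h,p,\epsilon)$ be the infimum of $\mathbb E[Y]$ over all $\epsilon$-traceless rules. Put $\tau=p\log(1/\epsilon)$, with $\tau=\infty$ when $\epsilon=0$.

**Theorem 6.** *Let $p\to0$, with $h\ge\kappa/p$ and $0\le\epsilon\le1/2$ depending arbitrarily on $p$. Then*
$$Y^*(h,p,\epsilon)=\Theta\left(\frac{\min\{\kappa,\,1+\sqrt\tau\}}p\right).$$
*Moreover:*

(a) *If $\tau\ge\kappa^2/4$, and in particular if $\epsilon=0$, then $Y^*=(1+o(1))\dfrac1{2p}\log\dfrac1p$.*

(b) *If $\tau\to\infty$ and $\tau=o(\kappa^2)$, then $Y^*=(1+o(1))\sqrt{2\log(1/\epsilon)/p}$.*

**Proof.** For fixed $M\ge20$ and small $p$, Theorems 4 and 5 give
$$pY^*\le2+\max\left\{M^3,\ \min\left\{\frac\kappa{2-4/M},\ \sqrt{\frac{2\tau}{1-9/M}}\right\}\right\}.$$
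Taking $M=20$ gives the upper bound on the order. Letting $M\to\infty$ after $p\to0$ gives the upper bounds in (a) and (b).

For the lower bounds, first apply (4) with $n=\lfloor1/(2p)\rfloor$ and $k=\lceil3\kappa\rceil$. Its right side is at most $1/2+o(1)$. So $Y^*\ge(1/4-o(1))/p$ in all cases.

Now suppose $\tau\to\infty$, and put $k=\lceil1/p\rceil$. Fix $\gamma\in(0,1)$ and apply (3) with
$$j=1,\qquad n=\big\lfloor(1-\gamma)\min\{\sqrt\tau,\kappa/2\}/p\big\rfloor.$$
The first term tends to zero because $kq^{2n}\ge p^{-\gamma+o(1)}$. The second tends to zero because either $\epsilon=0$ or $n^2\log(1/q)\le((1-\gamma)^2+o(1))\log(1/\epsilon)$. Since $k=o(n)$ and $\gamma$ is arbitrary,
$$Y^*\ge(1-o(1))\min\{\sqrt\tau,\kappa/2\}/p.$$
This proves (a). Passing to subsequences on which $\tau$ is bounded or tends to infinity also proves the lower bound on the order.

For (b), fix $j\ge2$ and apply (3) with the same $k$ and with $n=\lfloor(1-1/j)\sqrt{2\tau}/p\rfloor$. Now $q^{2jn}=p^{o(1)}$, so the first term tends to zero. The second does too, because $(1+1/j)(1-1/j)^2<1$. Thus $Y^*\ge(1-o(1))n$. Let $j\to\infty$. □

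The contrast is greatest in pools of constant average degree, the setting of Ashlagi et al. (2012). There every traceless chain has bounded expected length, yet for large degree an exponentially small error permits linear length.

**Corollary 1.** *Let $p=c/h$, where $c>0$ is fixed and $h\to\infty$, and consider the expected number $\mathbb E[h-Y]$ of planned transplants.*

(a) *For the random walk it tends to $e^c-1$. For every traceless rule it is at most $e^{2c}-1+o(1)$.*

(b) *If $c>M^3$ for an integer $M\ge20$, then for some traceless rule it tends to $(1-e^{-c})e^{(2-4/M)c}$.*

(c) *For some $e^{-h/c}$-traceless rule it is at least $(1-8002/c)h$.*

**Proof.** For (a) and (b), sum the survival probabilities given by (1), Theorem 1, and Theorem 4. These have geometric upper bounds uniformly in $h$, so dominated convergence applies. For (c), take $M=20$ and $m=\lceil8000/p\rceil$ in Theorem 5. □

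Our rules can replace the random walk in a two-phase analysis. Fix a cycle-packing algorithm that ignores node labels. Let $f(n)$ be the expected number of $H$-nodes it leaves unmatched in a fresh pool with $n$ $H$-nodes and the given low-sensitization nodes. If the planned chain is completed and that algorithm is then run, the expected number left unmatched is exactly $\mathbb E[f(Y)]$ for the rule of Theorem 4. For the rule of Theorem 5, it is within $\epsilon h$ of $\mathbb E[f(Y)]$.

## 6. Directions for Future Work

Theorems 1–3 apply to pools of every size. In contrast, the guarantees of Theorems 4 and 5 improve on the random walk only for extremely small $p$, and we have not shown that the couplings can be computed efficiently. It would be useful to know how much of the factor of two is available in a pool of a few hundred pairs.

Theorem 6 leaves the leading constant open when $\tau$ is bounded, and when $\tau/\kappa^2$ tends to a limit in $(0,1/4)$.

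Finally, one could ask for preservation at a single known renege probability, such as $r=0$. Our constructions remain valid under this weaker requirement, but our lower bounds do not apply. We do not know whether a pool of constant average degree contains a chain of linear expected length whose final residual graph is exactly random.

## Appendix A. Proof of Lemma 3

We use the finite form of Strassen's (1965) theorem. Two laws on finite sets admit a coupling supported on a given relation if and only if, for every subset of the second set, its probability is at most the probability of its neighborhood in the first.

Relate $N$ to each of its elements and to the decision to stop. Sets of decisions that include stopping impose no constraint. Writing $w(A)=\sum_{u\in A}w(F,u)$, we must show that every node set $A$ satisfies
$$\nu(N\cap A\ne\emptyset)\ge(1-\delta_n)\,w(A)/n.\tag{12}$$

Suppose $w(A)\le n/8$. Under $\pi$, the probability of meeting both $A$ and $T$ is
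$$1-q^{|A|}-q^{|T|}+q^{|A\cup T|}\ge(1-q^{|A|})(1-q^{|T|})\ge\tfrac14\min\{1,p|A|\}.$$
Also $p|A|\ge p\,w(A)/(2M)\ge8w(A)/n$. By (a), the left side of (12) is at least $w(A)/n$.

Suppose instead that $w(A)>n/8$, so $|A|>n/(16M)$. For $u\notin A$, condition (a) and (5) give
$$\nu(u\in N,\ N\cap A=\emptyset)\le2Mp\,e^{-c/(16M)}\le\frac1{8n}.$$
Use this bound when $w(F,u)\ge1/2$, and use (b) otherwise. In both cases,
$$\nu(\sigma(N)=u,\ N\cap A=\emptyset)\le w(F,u)/(2n).$$
Sum over $u\notin A$, and apply (c) and $\delta_n\le1/2$:
$$\nu(N\cap A=\emptyset)\le\delta_n+(1-\delta_n)\big(1-w(A)/n\big).$$
This is (12). □

## Appendix B. Proof of Lemma 4

A bad graph has a set of $k=\lceil(1-3/M)n\rceil$ nodes that induces no path with $2J$ nodes. Fix a set of $k$ nodes and explore it by depth-first search, restarting whenever the stack is empty. The search queries arcs from the top of the stack to undiscovered nodes, each at most once. The answers can therefore be read from a sequence of independent Bernoulli($p$) variables. Each positive answer discovers a node, so there are at most $n$ of them.

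The stack always forms a path. Suppose it never holds $2J$ nodes. If $x$ is discovered before $z$, then either $x$ is still on the stack when $z$ is discovered, or the arc $xz$ has been queried. The number of queries is thus at least
$$Q=\binom k2-2Jk\ge(1-7/M)\frac{n^2}2,$$
where we used $1+4J\le5/p\le n/M$.

The number $X$ of positive values among the first $Q$ Bernoulli variables satisfies
$$\Pr(X\le n)\le M^n\,\mathbb E[M^{-X}]\le M^ne^{-(1-1/M)pQ}.$$
A union bound over at most $2^n$ node sets gives
$$\mu_n(\text{bad})\le(2M)^n\exp\big(-(1-8/M)pn^2/2\big).$$
Finally, $\log(2M)\le M^2/2\le np/(2M)$, which yields the claim. □
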